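# Sharp Query Complexity of k-d Trees for Equiregular Nonholonomic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varricchio, Paden, Yershov and Frazzoli stated that nearest-neighbor queries in a classic k-d tree have expected complexity $\Theta(N^p\log N)$ under a sub-Riemannian metric, and left open whether logarithmic complexity is attainable. We study both questions for equiregular nonholonomic systems, with the data and the query drawn independently from a density bounded above and below on a coordinate cube. In dimension $k$ and Hausdorff dimension $W$, their query procedure in fact visits $\Theta(N^{1-k/W})$ vertices, which is polynomially more than stated. Testing cells instead of hyperplanes gives $\Theta(N^p)$, with no logarithmic factor. We then construct a tree with hyperplane splits and complexity $O(\log N+N^{1-U/W})$, for an explicit integer $U\le W$. Under hyperplane tests, its exponent is optimal among trees of polylogarithmic height, and among all hyperplane trees in step at most three. Hyperplane trees can achieve logarithmic complexity exactly when $U=W$. This includes every system of step two.

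## 1 Introduction

Sampling-based motion planners repeatedly look for the stored configurations closest to a new one. For a nonholonomic robot, the relevant distance is the length of a shortest feasible path. Small balls of this distance are thin, tilted and possibly curved, while the cells of a k-d tree [2] are aligned with the coordinate axes.

For Euclidean distances, Friedman, Bentley and Finkel [3] gave a heuristic argument for logarithmic query time. Bazzani and Dasgupta [4] recently proved that, in fixed dimension, a query visits a bounded number of cells with high probability, for uniform data, cyclic median splits and leaves of at least logarithmic size. Trees built by random insertion are analyzed by Chanzy, Devroye and Zamora-Cura [5].

The closest work is that of Varricchio, Paden, Yershov and Frazzoli [1]. For a system with weights $w_1,\dots,w_k$, their main theorem gives the expected complexity of a median-split tree as $\Theta(N^p\log N)$, where

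$$p=\sum_{w_i\le W/k}\Big(\frac1k-\frac{w_i}{W}\Big),\qquad W=\sum_i w_i. \tag{1}$$

The derivation treats the buckets as cubes. They also propose a *Lie splitting* rule, test it experimentally, and leave open whether logarithmic complexity is achieved. Their pruning techniques are developed further in [6, 7]; we could not consult the full texts of these two works, and know of no later resolution of the question. General metric data structures [8, 9] have logarithmic query bounds under growth assumptions, but building them requires distance evaluations, which are expensive here.

We consider equiregular systems, a fixed number of neighbors, and random data and queries with a density bounded above and below on a cube. Our contributions are as follows.

1. We determine the complexity of the classic tree, including the cost of backtracking. It is $\Theta(N^{1-k/W})$ for the procedure printed in [1], which prunes by hyperplanes. It is $\Theta(N^p)$ if the search prunes by cells. This corrects and sharpens the main theorem of [1].
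2. We prove lower bounds for arbitrary hyperplane splits, in terms of an integer $U\in[k,W]$ computed from derivatives of the vector fields. If $U<W$, every such tree has polynomial complexity under either pruning rule.
3. We construct a tree of complexity $O(\log N+N^{1-U/W})$ without evaluating any distance. It is logarithmic for all step-two systems. With hyperplane pruning, it is optimal up to constants in step at most three. In any step, it is optimal up to polylogarithmic factors among trees of polylogarithmic height.

Section 2 develops the geometry and Section 3 describes the trees and the query. Section 4 contains the analysis of the classic tree and the lower bounds. Section 5 presents the new splitting strategy, and Section 6 evaluates the exponents for three systems.

## 2 Geometry of Nonholonomic Systems

Let $\Omega=[0,1]^k$. We write $|\cdot|$ for the maximum norm, $Q(x,\rho)=\{y:|y-x|\le\rho\}$, and $\operatorname{cov}(S,t)$ for the least number of cubes of side $t$ covering $S$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the system, the density bounds and the number of neighbors. They never depend on $N$.

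### 2.1 Distances and the Ball-box Theorem

Let $X_1,\dots,X_h$ be bounded smooth vector fields on a connected open set $\mathcal M\subset\mathbb R^k$ containing $\Omega$. The distance $d(x,y)$ is the infimum of the times needed to steer $\dot x=\sum_a u_aX_a(x)$ from $x$ to $y$, with $u$ in the unit ball of a fixed norm. The Euclidean norm gives the sub-Riemannian distance. The open ball $B(x,r)$ is path-connected and lies in $Q(x,Cr)$.

Let $\mathcal H^j_x$ be the span at $x$ of the Lie brackets of length at most $j$. We assume throughout that the system is:

- *equiregular*: $\dim\mathcal H^j_x$ does not depend on $x$;
- *bracket-generating*: $\mathcal H^s_x=\mathbb R^k$ for some least $s$, called the step;
- *nonholonomic*: $s\ge2$.

The weights $1=w_1\le\dots\le w_k=s$ are defined by $\#\{i:w_i\le j\}=\dim\mathcal H^j$. Thus $W>k$ and $p>0$. Put $\operatorname{Box}(r)=\{z:|z_i|\le r^{w_i}\text{ for all }i\}$.

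**Theorem 1 (Ball-box theorem [10–12]).** *There are $r_0>0$ and smooth, uniformly bi-Lipschitz charts $\phi_x$, $x\in\Omega$, defined on a fixed neighborhood of $0$, with $\phi_x(0)=x$ and*

$$\phi_x(\operatorname{Box}(r/C))\subset B(x,r)\subset\phi_x(\operatorname{Box}(Cr))\qquad(r\le r_0).$$

*A smooth function $g$ satisfies $X_{a_1}\cdots X_{a_i}g(x)=0$ for all products of length $0\le i<j$ if and only if the Taylor series of $g\circ\phi_x$ has only monomials of weighted degree at least $j$.*

Let $r,\rho\in(0,1]$ and $b_i=\min(r^{w_i},\rho)$. Since the charts are bi-Lipschitz, the set $S=B(x,r)\cap Q(x,\rho)$ satisfies

$$\operatorname{vol}S\asymp\prod_i b_i,\qquad \operatorname{cov}(S,t)\asymp\prod_i\max(1,b_i/t). \tag{2}$$

In particular, $\operatorname{vol}B(x,r)\asymp r^W$. Taking a maximal $1$-separated set for the metric $\max(2d(x,y)/r,\,|x-y|/\rho)$ and comparing volumes gives the following.

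**(P)** The cube $\Omega$ has a Borel partition into $O(1/\prod_i b_i)$ pieces, each contained in $B(y,r/2)\cap Q(y,\rho)$ for some $y\in\Omega$.

### 2.2 Words and Elementary Differentials

Hyperplanes depend on the affine structure of the coordinates, so we need more than Lie brackets. Write $\nabla_YZ=DZ\cdot Y$. A *word* of length $j$ is a field $\nabla_{X_{a_1}}\cdots\nabla_{X_{a_{j-1}}}X_{a_j}$. It is the result of applying the operator $X_{a_1}\cdots X_{a_j}$ to the identity map.

The *elementary differentials* of numerical analysis [13] are the fields defined recursively by

$$Y=D^nX_a(Y_1,\dots,Y_n),\qquad \operatorname{ord}Y=1+\sum_i\operatorname{ord}Y_i,$$

where $n\ge0$ and the $Y_i$ are elementary differentials.

Let $\mathcal F^j_x$ be the span of the words of length at most $j$, and $\mathcal G^j_x$ the span of the elementary differentials of order at most $j$. Expanding brackets and using the chain rule gives $\mathcal H^j_x\subset\mathcal F^j_x\subset\mathcal G^j_x$. All three are zero for $j=0$. In analogy with $W=\sum_{j\ge0}\operatorname{codim}\mathcal H^j_x$, define

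$$V(x)=\sum_{j\ge0}\operatorname{codim}\mathcal F^j_x,\qquad U(x)=\sum_{j\ge0}\operatorname{codim}\mathcal G^j_x.$$

Let $V$ and $U$ be the minima of these functions over $\Omega$. Then $k\le U\le V\le W$. Rank is lower semicontinuous, so each minimum is attained on a nonempty open subset of the interior of $\Omega$.

**Lemma 1.** *If $s=2$, then $U=W$. If $s\le3$, then $U=V$. In any step, $V=W$ implies $U=W$.*

*Proof.* The three spaces agree for $j=1$ and for $j\ge s$, and $\mathcal F^2=\mathcal G^2$. This proves the first two claims.

If $V=W$, then $\mathcal F^j=\mathcal H^j$ on $\Omega$. By the Leibniz rule, $\nabla_{X_a}$ maps sections of $\mathcal H^j$ to sections of $\mathcal H^{j+1}$ in the interior of $\Omega$. Since $\nabla_{[Y,Y']}=[\nabla_Y,\nabla_{Y'}]$, the derivative along any section of $\mathcal H^i$ maps sections of $\mathcal H^j$ to sections of $\mathcal H^{i+j}$. Now use the identity

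$$D^nX(Y_1,\dots,Y_n)=\nabla_{Y_n}\big(D^{n-1}X(Y_1,\dots,Y_{n-1})\big)-\sum_{i<n}D^{n-1}X(Y_1,\dots,\nabla_{Y_n}Y_i,\dots,Y_{n-1}).$$

By induction on $n$, if each $Y_i$ is a section of $\mathcal H^{j_i}$, then $D^nX_a(Y_1,\dots,Y_n)$ is a section of $\mathcal H^{1+\sum j_i}$. Hence $\mathcal G^j=\mathcal H^j$ in the interior, and $U=W$. ∎

### 2.3 Convex Bounding Boxes

We apply the maximal-determinant construction of Nagel, Stein and Wainger [10] to elementary differentials. For $x\in\Omega$ and $r\in(0,1]$, consider the matrices whose $k$ columns are taken from the vectors

$$r^{\operatorname{ord}Y}Y(x),\qquad \operatorname{ord}Y\le s. \tag{3}$$

Let $A_{x,r}$ be one with the largest absolute determinant. It is invertible, and we set

$$\|v\|_{x,r}=|A_{x,r}^{-1}v|,\qquad \Pi(x,r,L)=\{y:\|y-x\|_{x,r}\le L\}.$$

By Cramer's rule, every vector (3) has norm at most $1$. So if $\Sigma$ is their symmetric convex hull, the unit ball of $\|\cdot\|_{x,r}$ lies between $\Sigma$ and $k\Sigma$.

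**Lemma 2.** *After decreasing $r_0$, the following hold for $x,y\in\Omega$ and $r,t\in(0,1]$.*

*(a) $r^{-1}|v|\lesssim\|v\|_{x,r}\lesssim r^{-s}|v|$. Also $\|v\|_{x,r}\le kt\|v\|_{x,tr}$ and $\|v\|_{x,tr}\le kt^{-s}\|v\|_{x,r}$.*

*(b) $|\det A_{x,r}|\lesssim r^U$. The reverse bound holds for $x$ in some closed cube $\Omega_0$ in the interior of $\Omega$.*

*(c) For $r\le r_0$ and $A=A_{x,r}$, the fields $\tilde X_a(z)=rA^{-1}X_a(x+Az)$ are bounded in each $C^n([-2,2]^k)$, uniformly in $x$ and $r$.*

*(d) If $\|y-x\|_{x,r}\le L$, then $\|\cdot\|_{y,r}\asymp\|\cdot\|_{x,r}$, with constants depending on $L$.*

*(e) $B(x,r)\subset\Pi(x,r,C_0)$ for a constant $C_0\ge1$.*

*Proof.* (a) The columns of $A_{x,r}$ have length $O(r)$. By compactness, every $v$ is a combination of the $Y(x)$, $\operatorname{ord}Y\le s$, with coefficients $O(|v|)$. This gives the first pair of bounds. For the others, expand $v$ in the columns of one matrix and measure those columns in the other norm.

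(b) The integer $U(x)$ is the least total order of $k$ elementary differentials independent at $x$. This gives the upper bound. A family of total order $U$ that is independent at an interior point remains so nearby, which gives the lower bound.

(c) The elementary differentials of the rescaled fields are

$$\tilde Y(z)=r^{\operatorname{ord}Y}A^{-1}Y(x+Az).$$

Each standard basis vector $e_l$ therefore equals some $\tilde Y(0)$ of order at most $s$. It follows that each partial derivative of $\tilde X_a$ at $0$ is itself some $\tilde Y(0)$. Its length is at most $1$ if $\operatorname{ord}Y\le s$, and is $O(r^{\operatorname{ord}Y-s})$ otherwise, by (a). For $n\ge s$, (a) also gives $|D^n\tilde X_a|=O(r^{1+n-s})$ on all of $[-2,2]^k$. Taylor's formula bounds the lower derivatives there.

(d) Suppose first that $r\le r_0$ and $y=x+Az$ with $|z|\le c_0$, for a small constant $c_0$. By (c), the vectors $\tilde Y(z)$ of order at most $s$ are bounded, and each $e_l$ is within $1/(2k)$ of one of them. Their symmetric hull is thus comparable to the unit cube, which proves the claim.

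In general, let $M=\max(1,kL/c_0)$. If $Mr\le r_0$, apply the first case at radius $Mr$ and use (a). Otherwise both norms are comparable to $|\cdot|$.

(e) By (c), for $r\le r_0$ a trajectory from $x$ of duration at most $cr$ stays in $\Pi(x,r,1)$. Rescaling by (a) proves the claim for small radii. For the remaining radii, use $B(x,r)\subset Q(x,Cr)$. ∎

Multiplying all fields by a constant only rescales $d$. We may therefore assume that $\Omega\subset B(x,1)\cap\Pi(x,1,1)$ for every $x\in\Omega$.

## 3 The Tree Data Structure

The data points $x_1,\dots,x_N$ and the query $q$ are independent with law $\mu$. The density of $\mu$ on $\Omega$ lies between positive constants $f_-$ and $f_+$. We seek the $m$ nearest neighbors of $q$, where $m$ is fixed and $N\to\infty$. For a set $S\subset\mathbb R^k$, let $\#S$ be the number of data points in $S$.

### 3.1 Hyperplane Trees

A *hyperplane tree* is a finite binary tree with an affine hyperplane at each vertex. The two possible children of a vertex correspond to the two closed sides of its hyperplane. The *halfspaces of a vertex* are the sides taken on the way from the root to it. Its *cell* is their intersection with $\Omega$.

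Every data point is stored at exactly one vertex, and lies in the cell and on the hyperplane of that vertex. A vertex stores at most one point. Unlike [1], we allow vertices that store none. The tree may depend on the data and on additional randomness, but not on $q$.

The cells of missing children are the *buckets*. They are convex, they cover $\Omega$, and their interiors contain no data.

The *classic tree* is the batch-built tree of [1, Algorithm 2]. At each vertex it selects the coordinate in which the points have the largest range, stores the median point, and recurses on both sides. Its height is $O(\log N)$. Almost surely, each of its subtrees stores exactly the data in the interior of its cell.

### 3.2 Query Algorithm

The search maintains the $m$ best points seen so far. Let $R$ be the $m$-th best distance, initially $\infty$. At a vertex, the search processes the child on the side of $q$, then the stored point, then the other child. We consider two pruning rules.

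**Hyperplane pruning** is the rule of [1, Algorithm 1]. The first child is always entered. The second is entered if an intersection test answers yes. The test must answer yes when the hyperplane meets $B(q,R)$. For upper bounds, we also assume that it answers no when $R\le1$ and the hyperplane misses $\Pi(q,R,C_0)$. The exact test qualifies, and so does the constant-time test against this parallelepiped.

**Cell pruning** enters either child only if its cell meets $B(q,R)$. This is the bounds-overlap-ball test of [3], applied to both children.

The complexity $T$ is the number of vertices entered. The *search path* consists of the vertices whose cells contain $q$.

**Lemma 3.** *Let $r\le1$.*

*(a) Suppose $\#B(q,r)=0$. Both rules visit every vertex whose cell meets $B(q,r)$. Hyperplane pruning visits every vertex each of whose halfspaces meets $B(q,r)$.*

*(b) Suppose that $u$ is on the search path and its subtree stores $m$ points of $B(q,r)$. Let $v$ be a visited vertex outside this subtree. Then each halfspace of $v$ meets $\Pi(q,r,kC_0)$. Under cell pruning, the cell of $v$ meets $B(q,r)$.*

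*Proof.* In (a), $R\ge r$ at all times. Moreover, a connected ball that contains $q$ and meets the far side of a hyperplane also meets the hyperplane.

In (b), we may assume that $v$ is off the search path. A point is pruned only if its distance is at least the current $R$. Hence $R<r$ once the subtree of $u$ is finished. The edges towards $v$ that are off the search path are all followed after that moment. Finally, $B(q,R)\subset\Pi(q,R,C_0)\subset\Pi(q,r,kC_0)$ by Lemma 2. ∎

## 4 Complexity Analysis

Fix $r_N=cN^{-1/W}$ so that $N\mu(B(q,r_N))\le1/4$ for all $q$. For fixed $q$, $B=B(q,r_N)$ and a fixed set $S$,

$$\mathbb E\big[\#S\cdot\mathbf 1_{\#B=0}\big]=N\mu(S\setminus B)(1-\mu(B))^{N-1}\ge\tfrac34\big(N\mu(S)-\tfrac14\big). \tag{4}$$

By Fatou's lemma, it suffices to prove an asymptotic lower bound for each fixed $q$ in an open set, with constants depending on $q$.

### 4.1 The Classic Tree

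Let $\delta\asymp N^{-1/k}$ and $\epsilon\asymp N^{-1/W}$ be dyadic, meaning powers of two. Sums over scales in this subsection run over dyadic numbers. Let $n(S)$ be the number of vertices whose cells meet $S$.

The *size* of a cell is its longest side. Put $\beta=f_-/(8f_+)$. A vertex is *regular* if each side of its cell is at least $\beta/2$ times the size, and each cut above it leaves at least a fraction $\beta$ of the volume on both sides. We have the following packing bound.

**(R)** A cube of side $2\rho$ meets $O(1)$ cells of regular vertices with size in $[\beta\rho/2,\rho]$.

Indeed, these cells have volume $\asymp\rho^k$ and lie in a cube of side $4\rho$. Their interiors have bounded overlap, because volume decreases geometrically along a path.

**Lemma 4.** *There are random variables $\sigma(x)\ge\delta$, $x\in\Omega$, with $\mathbb P(\sigma(x)>t\delta)\le Ce^{-ct^k}$ for $t\ge1$ and the following property. If the cell of a vertex meets $Q(x,\delta)$ and has size $\ell\ge\sigma(x)$, then the vertex is regular and has two regular children of size at least $\beta\ell/2$.*

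*Moreover, for every nonrandom set $S$ and every fixed $\alpha\ge1$,*

$$\|n(S)\|_{L^\alpha}\lesssim\sum_{\delta\le t\le1}\operatorname{cov}(S,t). \tag{5}$$

*Proof.* Let $\eta>0$ be a small constant. Say that $x$ is *balanced at scale $\rho$* if every axis-parallel box $E\subset Q(x,2\rho)\cap\Omega$ satisfies

$$|\#E-N\mu(E)|\le\eta N\rho^k.$$

Every such box is sandwiched between two boxes of a grid whose mesh is a small constant times $\rho$. There are $O(1)$ grid boxes, so by Bernstein's inequality balance fails with probability at most $Ce^{-cN\rho^k}$. Let $\sigma(x)$ be the least dyadic $\rho\in[\delta,2]$ such that $x$ is balanced at all dyadic scales in $[\rho,1]$. A union bound gives the tail estimate.

We prove the property by induction from the root. Let $\mathfrak c$ be the cell of a regular vertex satisfying the hypotheses. Use balance at the dyadic scale in $[\ell,2\ell)$. For small $\eta$, the counting error in every sub-box of $\mathfrak c$ is at most $\frac\beta2f_-N\operatorname{vol}\mathfrak c$. Hence every open sub-box of relative volume at least $\beta$ contains data.

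In particular, the data have range at least $\ell/2$ along the longest side. So the side that is cut has length at least $\ell/2$. Each closed half contains at least half of the points, hence at least $\frac14f_-N\operatorname{vol}\mathfrak c$ points. By the error bound, its relative volume is at least $\beta$. Thus both children exist and have all sides at least $\beta\ell/2$, which completes the induction.

For (5), cover $S\cap\Omega$ by at most $\operatorname{cov}(S,\delta)$ cubes $Q(x,\delta)$ with $x\in\Omega$. A cell meeting $Q(x,\delta)$ either belongs to a regular vertex and has size at least $\delta$, or lies in $Q(x,2\sigma(x))$. Vertices of the first kind are counted by (R). Those of the second kind store distinct points of $Q(x,2\sigma(x))$, so there are $O((\sigma(x)/\delta)^k)$ of them. This quantity has bounded moments, and Minkowski's inequality gives (5). ∎

Backtracking begins with a radius that may be much larger than the final one. The next lemma controls this effect.

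Choose a dyadic $\rho_*\asymp\delta\log N$. Let $G$ be the event that $\sigma(x)\le\rho_*$ for all $x\in\delta\mathbb Z^k\cap\Omega$. Then $\mathbb P(G^c)=O(1/N)$. On $G$, for dyadic $\rho\in[\rho_*,1]$, the highest vertices of size at most $\rho$ are regular and have size at least $\beta\rho/2$. Their cells tile $\Omega$. Let $u_\rho$ be the one on the search path.

Let $F(r,\rho)$ be the event that $G$ holds and the subtree of $u_\rho$ stores fewer than $m$ points of $B(q,r)$. Put

$$\lambda=\lambda(r,\rho)=N\prod_i\min(r^{w_i},\rho).$$

**Lemma 5.** *If $r\le1$ and $\lambda\ge1$, then $\mathbb P(F(r,\rho))\lesssim\lambda^{-1}\log(2\lambda)$.*

*Proof.* The partition (P) has $O(N/\lambda)$ pieces $P$, each with $N\mu(P)\lesssim\lambda$. Let $\theta_P$ be the supremum of $\mu(P\cap E)$ over open axis-parallel boxes $E$ with $\#(P\cap E)<m$.

In each coordinate, choose $O(\lambda)$ values that divide $P$ into slices of measure at most $1/N$. Rounding the sides of $E$ inwards to these values loses measure at most $2k/N$. Only $O(\lambda^{2k})$ rounded boxes occur. The binomial lower tail therefore gives

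$$\mathbb P(N\theta_P>t+2k)\lesssim\lambda^{2k}e^{-t/2},$$

so $\mathbb E\theta_P\lesssim\log(2\lambda)/N$.

On $G$, each piece meets $O(1)$ tiles, by (R). If $q\in P$, then $P\subset B(q,r)$. Thus the queries in $P$ for which $F(r,\rho)$ holds have measure $O(\theta_P)$. Summing over $P$ proves the lemma. ∎

**Theorem 2.** *Under the assumptions of Sections 2 and 3, the classic tree satisfies*

$$\mathbb ET=\Theta(N^{1-k/W})\ \text{ with hyperplane pruning},\qquad \mathbb ET=\Theta(N^p)\ \text{ with cell pruning},$$

*where $p$ is given by (1).*

*Proof.* **Upper bounds.** For cell pruning, put $\gamma=p$ and $S_r=B(q,r)$. For hyperplane pruning, put $\gamma=1-k/W$ and let $S_r=Q(q,Cr)$ be a cube containing $\Pi(q,r,kC_0)$. If each halfspace of a vertex meets this cube, so does its cell, because all cuts are axis-parallel. Under both rules, then, Lemma 3(b) says that the cell of $v$ meets $S_r$.

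For large $N$ we have $\rho_*\le\epsilon$. Write $S_{r,\rho}=S_r\cap Q(q,C'\rho)$, with $C'$ a large constant. We claim that, on $G$,

$$T\le C\log N+n(Q(q,\rho_*))+n(S_\epsilon)+\sum_{\epsilon<r\le1}\ \sum_{\rho_*\le\rho\le r}\mathbf 1_{F(r/2,\rho)}\,n(S_{r,\rho}). \tag{6}$$

The first two terms cover the search path and the subtree of $u_{\rho_*}$. Let $v$ be any other visited vertex. Let $\rho$ be the largest dyadic scale such that $v$ is outside the subtree of $u_\rho$. Then the cell of $v$ lies in $Q(q,2\rho)$. Let $r\ge\epsilon$ be the least dyadic radius such that this cell meets $S_r$.

If $r=\epsilon$, the third term counts $v$. Otherwise the cell misses $S_{r/2}$, so $F(r/2,\rho)$ holds by Lemma 3(b). If $\rho\le r$, the term indexed by $(r,\rho)$ counts $v$. If $\rho>r$, then $F(r/2,r)$ holds too, and the term indexed by $(r,r)$ counts $v$. This proves (6).

Next, uniformly in fixed $q$, for $\epsilon\le r\le1$ and $\rho_*\le\rho\le r$,

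$$\|n(S_{r,\rho})\|_{L^\alpha}\lesssim\log N+\lambda(r,\rho)\,r^{-\gamma W}. \tag{7}$$

For hyperplane pruning, (5) gives the bound $\log N+N\rho^k$, and

$$N\rho^k=\lambda\prod_i\max(1,\rho/r^{w_i})\le\lambda r^{k-W}.$$

For cell pruning, the products in (2) decrease geometrically in $t$ until they reach $1$. So (5) gives the bound $\log N+\prod_i\max(1,b_i/\delta)$. Since $\rho\ge\delta$,

$$\prod_i\max(1,b_i/\delta)\asymp\lambda\,g(r),\qquad g(r)=\prod_i\max(1,\delta/r^{w_i}).$$

Here $g(1)=1$. Also $\prod_i(\epsilon^{w_i}/\delta)\asymp1$, so

$$g(\epsilon)\asymp\prod_i\max(1,\epsilon^{w_i}/\delta)\asymp N^p\asymp\epsilon^{-pW}.$$

As $\log g$ is convex in $\log r$, we obtain $g(r)\lesssim r^{-pW}$ on $[\epsilon,1]$. This proves (7).

Apply Hölder's inequality with a large $\alpha$, using (7) and Lemma 5. Each term of the double sum in (6) has expectation

$$O\big(\log N+\lambda^{\gamma/2}r^{-\gamma W}\big).$$

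When $\lambda=O(1)$, this follows from (7) alone. Since $w_1=1$, we have $\lambda\le(\rho/r)Nr^W$. The double sum therefore has expectation at most

$$C\log^3N+C\sum_{r>\epsilon}(Nr^W)^{\gamma/2}r^{-\gamma W}=O(N^\gamma).$$

By (5), the second term of (6) has expectation $O(\log^kN)$. By (7) with $r=\rho=\epsilon$, the third has expectation $O(N^\gamma)$. The event $G^c$ contributes $O(1)$.

**Lower bound for hyperplane pruning.** For each $j$, the set where the $j$-th components of all the $X_a$ vanish is closed. It has empty interior, by bracket generation. Fix an interior point $q$ outside these $k$ sets. Following the flows of the $X_a$ shows that every coordinate projection of $B(q,r_N)$ has length $\gtrsim r_N$.

Let $S$ be the product of these projections. Every axis-parallel halfspace that meets $S$ also meets $B(q,r_N)$. By Lemma 3(a), all data points in $S$ are visited when this ball is empty. Now (4) gives $\mathbb ET\gtrsim Nr_N^k\asymp N^{1-k/W}$.

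**Lower bound for cell pruning.** Fix an interior $q$, and a constant $t$ with $\mathbb P(\sigma(x)>t\delta)\le1/4$ for all $x$. By (2), the ball $B(q,r_N)$ contains $\gtrsim N^p$ points $x$ that are pairwise more than $t\delta$ apart.

For each of them, with probability at least $1/2$ the ball is empty and $\sigma(x)\le t\delta$. In that case Lemma 4 provides a vertex of size less than $t\delta$ whose cell contains $x$. These vertices are distinct, and Lemma 3(a) shows that they are visited. ∎

*Remark.* Fewer than $k$ indices occur in (1), and each contributes at most $1/k-1/W$. Hence $p<1-k/W$, and the order $N^p\log N$ holds for neither rule. Two steps in [1] account for the difference. First, the visited leaves are identified with the buckets meeting the ball, although hyperplane tests see only its axis-parallel bounding box. Second, the number of leaves is multiplied by the height, although leaves share their ancestors.

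*Remark.* The lower bound for hyperplane pruning holds for every tree with axis-parallel cuts. The upper bound uses only that the test rejects hyperplanes missing $Q(q,CR)$. On the classic tree, the Euclidean test and the outer-box test of [1] therefore have the same order of complexity.

### 4.2 Arbitrary Hyperplane Trees

We use the Brudnyi–Ganzburg inequality [14]. For a convex body $K\subset\mathbb R^n$, a subset $E\subset K$ of positive measure and a polynomial $g$ of degree at most $j$, it states that

$$\sup_K|g|\le\big(4n\operatorname{vol}K/\operatorname{vol}E\big)^j\sup_E|g|. \tag{8}$$

The next lemma shows that a few halfspaces cannot separate a data point from the balls of all nearby queries.

**Lemma 6.** *Let $x\in\Omega_0$, let $r$ be small, and consider at most $H$ closed halfspaces containing $x$, where $H\ge1$. The set of $q\in\Pi(x,r,1)$ such that $B(q,r)$ meets each of them has volume $\gtrsim r^UH^{-ks^2}$.*

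*Proof.* We work in the coordinates of Lemma 2(c), in which $x=0$. All constants are uniform in $x$ and $r$. By shrinking the halfspaces, we may assume that each is $\{\xi\ge0\}$ for a covector $\xi$ of $\ell^1$-norm one.

*Centering.* For a small constant $\tau$, let $\psi_1,\dots,\psi_{2h}$ be the time-$\tau$ flows of the fields $\pm\tilde X_a$. Define

$$\Phi=\frac1{2h}\sum_a\psi_a,\qquad Z_a(y)=\frac{\psi_a(\Phi^{-1}y)-y}{\tau}.$$

In each $C^n$ norm, $\Phi=\mathrm{id}+O(\tau^2)$. Thus $\Phi^{-1}$ is defined on $[-\frac12,\frac12]^k$, and the $Z_a$ are within $O(\tau)$ of the fields $\pm\tilde X_a$. By construction, $\sum_aZ_a=0$.

Fix $\tau$ so that each $e_l$ is within $1/(2k)$ of the value at $0$ of an elementary differential of the $Z_a$ of order at most $s$. Take it also small enough that each $\psi_a$ moves points by $d$-distance less than $r$.

*A convex body.* For small $t>0$, set

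$$K_0=\{0\},\qquad K_{i+1}=t\operatorname{conv}\{\pm Z_a(y):y\in K_i,\ 1\le a\le2h\},\qquad K=K_s.$$

These symmetric convex sets increase with $i$ and lie in $Q(0,Ct)$. Put $M(\xi)=\max_a\sup_K|\xi Z_a|$. We claim that

$$ct^s\le\sup_K|\xi|\le tM(\xi). \tag{9}$$

The right inequality follows from $K\subset K_{s+1}$.

For the left one, associate with an elementary differential $Y=D^nZ_a(Y_1,\dots,Y_n)$ the expression

$$y_Y=\theta\,Z_a(y_{Y_1}+\dots+y_{Y_n}),$$

using a separate real parameter $\theta$ for each occurrence of a field. Let $j=\operatorname{ord}Y\le s$. If all parameters lie in $[0,t/s]$, induction gives $y_Y\in\frac1sK_j$.

Differentiating once in each parameter at zero gives $Y(0)$, again by induction. So the mixed finite difference of $y_Y$ with steps $t/s$ equals $(t/s)^j(Y(0)+O(t))$. This difference is a signed sum of $2^j$ points of $K$. Choosing $Y$ with $|\xi Y(0)|\ge1/(2k)$ proves (9). Since (9) holds for every $\xi$, the body $K$ contains a ball of radius $ct^s$.

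*Most points of $K$ work.* Fix $\xi$, and choose $a$ attaining $M=M(\xi)$. On $K$, the function $\xi Z_a$ differs from its Taylor polynomial of degree $s$ by $O(t^{s+1})$. By (9), this error is $O(t^2M)$. Inequality (8) now shows that

$$E_\xi=\{y\in K:|\xi Z_a(y)|\le2htM/\tau\}$$

has relative volume $O(t^{1/s})$ in $K$.

Let $y\in K\setminus E_\xi$. The fields sum to zero, so $\xi Z_{a'}(y)\ge tM/\tau$ for some $a'$. By (9),

$$\xi\psi_{a'}(\Phi^{-1}y)=\xi y+\tau\,\xi Z_{a'}(y)\ge0.$$

Hence the ball around the point with coordinates $\Phi^{-1}y$ meets $\{\xi\ge0\}$.

Take $t=cH^{-s}$. The exceptional sets of the given halfspaces then cover at most half of $K$. The remainder has volume $\gtrsim t^{ks}$. Apply the bi-Lipschitz map $\Phi^{-1}$, and return to the original coordinates using Lemma 2(b). ∎

**Theorem 3.** *Under the assumptions of Sections 2 and 3, every construction of hyperplane trees satisfies the following.*

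*(a) With either pruning rule, $\mathbb ET\gtrsim\log N$.*

*(b) With hyperplane pruning, $\mathbb ET\gtrsim N^{1-V/W}$.*

*(c) With hyperplane pruning and height at most $H=H(N)$, $\mathbb ET\gtrsim N^{1-U/W}H^{-2ks^2}$.*

*(d) If $U<W$, there is $c>0$ such that $\mathbb ET\gtrsim N^c$ with either pruning rule.*

*Proof.* (a) Let $r^W=N^{-3/4}$. With probability $1-o(1)$, the ball $B(q,r)$ contains a data point. At most $\sqrt N$ points are stored at depth less than $\lfloor\frac12\log_2N\rfloor$. The ball contains one of these with probability $O(\sqrt N\,r^W)=o(1)$. With probability $1-o(1)$, the search must therefore reach that depth.

(b) We may assume $V<W$. Fix an interior $q$ with $V(q)=V$. Choose a basis of covectors $\xi_l$ and positive integers $j_l$ such that, for each $j$, the $\xi_l$ with $j_l>j$ span the annihilator of $\mathcal F^j_q$. Then $\sum_lj_l=V$.

By Theorem 1, the map $\chi_r(z)=\phi_q\big(((r/C)^{w_i}z_i)_i\big)$ sends $[-1,1]^k$ into $B(q,r)$. The iterated derivatives of $y\mapsto\xi_l(y-q)$ along the $X_a$ are the values of $\xi_l$ on words. The second part of Theorem 1 thus gives

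$$\xi_l(\chi_r(z)-q)=r^{j_l}\big(g_l(z)+O(r)\big),$$

where $g_l$ is a weighted-homogeneous polynomial of degree $j_l$.

No nontrivial combination of the $\xi_l$ with $j_l=j$ annihilates $\mathcal F^j_q$. So the $g_l$ of each degree are linearly independent, and therefore so are $1,g_1,\dots,g_k$. Consequently

$$\Delta(z^0,\dots,z^k)=\det\big(g_l(z^i)-g_l(z^0)\big)_{1\le i,l\le k}$$

is a nonzero polynomial, of degree at most $W$. Moreover,

$$\operatorname{vol}\operatorname{conv}\{\chi_r(z^0),\dots,\chi_r(z^k)\}\ge cr^V\big(|\Delta(z^0,\dots,z^k)|-Cr\big). \tag{10}$$

Thus $S=\operatorname{conv}B(q,r_N)$ has volume $\gtrsim r_N^V$. Any halfspace that meets $S$ meets the ball. Lemma 3(a) and (4) complete the proof.

(c) Put $b=ks^2$, and define $r$ by $Nr^W=c_1H^{-b}$ for a small constant $c_1$. For each $x_i\in\Omega_0$, apply Lemma 6 to the halfspaces of its vertex. This gives a set $S_i\subset\Pi(x_i,r,1)\subset\Omega$ of volume $\gtrsim r^UH^{-b}$. By Lemma 3(a), every query in $S_i\setminus\bigcup_jB(x_j,r)$ visits $x_i$.

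The ball $B(x_i,r)$ has volume $O(r^W)$. Given $x_i$, the other balls cover a part of $\Pi(x_i,r,1)$ of expected volume $O(Nr^Wr^U)$. Therefore

$$\mathbb ET\ge N\big(cr^UH^{-b}-Cr^W-CNr^Wr^U\big)\ge\tfrac c2Nr^UH^{-b}-C$$

when $c_1$ is small. Since $T\ge1$, it follows that $\mathbb ET\gtrsim Nr^UH^{-b}\gtrsim N^{1-U/W}H^{-2b}$.

(d) Open ellipsoids form a class of finite VC dimension. By the $\varepsilon$-net theorem [15], with probability $1-o(1)$ each one of $\mu$-measure at least $C\log N/N$ contains a data point. By John's theorem, a convex body contains an ellipsoid with at least $k^{-k}$ of its volume. So with probability $1-o(1)$, all buckets have volume $O(\log N/N)$.

Lemma 1 gives $V<W$. Fix $q$ as in (b) and put $r=r_N$. Suppose that the preimage $E$ of a bucket under $\chi_r$ occupies a fraction $\theta$ of $[-1,1]^k$. By (8),

$$\sup_{E^{k+1}}|\Delta|\gtrsim\theta^{(k+1)W}.$$

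The bucket is convex and has volume $O(r^W\log N)$. As $W-V\ge1$, inequality (10) forces $\theta^{(k+1)W}\lesssim r\log N$.

The buckets cover $B(q,r)$, so at least $c(r\log N)^{-1/((k+1)W)}$ of them meet it. If the ball is empty, which has probability at least $3/4$, all their parents are visited. Each vertex is the parent of at most two buckets. ∎

## 5 The Shifted-Frame Splitting Strategy

The Lie splitting rule of [1] aims for cells shaped like bounding boxes of reachable sets. We keep this aim and use the boxes of Section 2.3. We position the cuts by random shifts, a standard device in geometric algorithms [16].

By Lemma 2(a,d), there is a constant $\Gamma\ge1$ such that, for $x,y\in\Omega$ and $\rho\le1$ with $\|y-x\|_{x,\rho}\le2$,

$$\|\cdot\|_{y,\rho/2}\le\Gamma\|\cdot\|_{x,\rho},\qquad \|\cdot\|_{x,\rho}\le\Gamma\|\cdot\|_{y,\rho}. \tag{11}$$

Put $\kappa=1/\Gamma$, $\rho_i=2^{-i}$ and $I=\lceil W^{-1}\log_2N\rceil$. The only cell of level $0$ is $\Omega$. Each cell $\mathfrak c$ has an *anchor* $x\in\mathfrak c$, chosen by any fixed measurable rule. A cell of level $i<I$ is split as follows.

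1. Use the coordinates $z=A_{x,\rho_i}^{-1}(y-x)$, and draw an independent uniform shift $\omega\in[0,1)^k$.
2. For each $l$, take all hyperplanes $z_l=\kappa(\omega_l+n)$, $n\in\mathbb Z$, with $|z_l|\le2$.
3. Arrange them in a binary tree of constant size, called the *block* of $\mathfrak c$. Cut by the first family, then cut every slab by the second family, and so on. These vertices store no data.
4. Intersect $\mathfrak c$ with the bounded grid boxes. The intersections with nonempty interior are its subcells, of level $i+1$.

In each cell of level $I$, store the data in a median-split k-d tree.

Every cell of level $i$ with anchor $x$ lies in $\Pi(x,\rho_i,1)$, so the grid boxes do cover it. This holds at level $0$ by our normalization. A subcell has diameter at most $\kappa$ in $\|\cdot\|_{x,\rho_i}$, and (11) gives the induction step. Note also that the halfspaces of a subcell include the $2k$ halfspaces defining its grid box.

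Put $\nu=1/(k\Gamma^2)$. Let $n_j(q)$ be the number of cells of level $j$ each of whose halfspaces meets $\Pi(q,\rho_j,\nu)$.

**Lemma 7.** *Uniformly in fixed $q\in\Omega$ and $j\le I$, we have $\mathbb E\,n_j(q)^2=O(1)$. All cells counted by $n_j(q)$ lie in $\Pi(q,\rho_j,L)$, for a constant $L\ge1$.*

*Proof.* Call a cell of level $i\le j$ *live* if each of its halfspaces meets $\Pi(q,\rho_j,\nu)$. The parent of a live cell is live. We show by induction that the anchor $x$ of a live cell satisfies $\|q-x\|_{x,\rho_i}\le2$. This holds at level $0$.

Suppose it holds for a live cell of level $i<j$. By (11) and Lemma 2(a), every $y\in\Pi(q,\rho_j,\nu)$ satisfies

$$\|y-q\|_{x,\rho_i}\le\Gamma k2^{i-j}\nu=\kappa2^{i-j}.$$

So each of the $k$ grid intervals of a live subcell comes within $\kappa2^{i-j}$ of the corresponding coordinate of $q$. Its anchor $x'$ satisfies $\|q-x'\|_{x,\rho_i}\le2\kappa$, and (11) completes the induction. The containment claim follows from Lemma 2(d).

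The same estimate shows that a live cell has at most $3^k$ live subcells. It has more than one only if some grid value is within $\kappa2^{i-j}$ of the corresponding coordinate of $q$. Given the shifts at earlier levels, this has probability at most $2k2^{i-j}$.

Let $\ell_i$ be the number of live cells of level $i$. The conditional Minkowski inequality gives

$$\mathbb E\ell_{i+1}^2\le(1+C2^{i-j})\,\mathbb E\ell_i^2.$$

The product of these factors over $i<j$ is bounded. ∎

**Theorem 4.** *Under the assumptions of Sections 2 and 3, the shifted-frame tree has height $O(\log N)$ and expected size $O(N)$. With either pruning rule,*

$$\mathbb ET=O\big(\log N+N^{1-U/W}\big).$$

*Proof.* The height bound is immediate. By Lemma 2(a,e), we can choose $t_j=c\rho_j$, with $c\le1$, such that

$$B(y,t_j)\subset\Pi(y,t_j,kC_0)\subset\Pi(y,\rho_j,\nu)\qquad(y\in\Omega).$$

In particular, $B(y,t_j)$ meets at most $n_j(y)$ cells of level $j$.

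*Counting cells.* For $S\subset\mathbb R^k$, let $M_j(S)$ be the number of cells of levels $j,\dots,I$ that meet $S$. Let $\Lambda=\Pi(y,\rho_j,L')$, with $y\in\Omega$ fixed and $L'$ any constant. We claim that

$$\|M_j(\Lambda)\|_{L^2}+N\mu(\Lambda)\lesssim N\rho_j^U. \tag{12}$$

The second term is bounded by Lemma 2(b). For the first, fix $i\in[j,I]$ and take a maximal $t_i$-separated subset of $\Lambda\cap\Omega$ for the metric $d$. The balls of radius $t_i/2$ around its points are disjoint. By Lemma 2, they lie in $\Pi(y,\rho_j,C)$. So there are $O(\rho_j^U\rho_i^{-W})$ such points.

The balls of radius $t_i$ around these points cover $\Lambda\cap\Omega$. Apply Lemma 7 at each center and sum over $i\le I$, using $\rho_I^{-W}\asymp N$. This proves (12). The case $j=0$ gives the size bound.

*Bounding the search.* For $1\le j\le I$, let $F_j$ be the event that the level-$j$ cell containing $q$ has fewer than $m$ data points in $B(q,t_j)$. Let $J$ be the largest $j$ for which $F_j$ does not occur, with $J=0$ if there is none. Write $\Lambda_j=\Pi(q,\rho_j,L)$ and $D_j=M_j(\Lambda_j)+\#\Lambda_j$. Then

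$$T\lesssim\sum_{i=0}^In_i(q)+D_J. \tag{13}$$

For $J=0$, this holds because $\Lambda_0\supset\Omega$. For $J\ge1$, Lemma 3(b) shows that every entered cell of level $i\le J$ is counted by $n_i(q)$. This accounts for the blocks above level $J$. By Lemma 7, the entered cells of level $J$ lie in $\Lambda_J$. Their subtrees therefore have $O(D_J)$ vertices in total.

The sum in (13) has expectation $O(\log N)$. Furthermore,

$$\mathbb ED_J\le\mathbb ED_I+\sum_{j<I}\mathbb E[\mathbf 1_{F_{j+1}}D_j],$$

and $\mathbb ED_I\lesssim N^{1-U/W}$ by (12).

*The cost of a failure.* Fix $j<I$. By (P), partition $\Omega$ into $O(\rho_j^{-W})$ pieces $P\subset B(y,t_{j+1}/2)$. For all $q\in P$, we have $P\subset B(q,t_{j+1})$. By Lemma 2(d), we also have $\Lambda_j\subset\Lambda:=\Pi(y,\rho_j,L')$ for a constant $L'$.

Condition on all the shifts, which are independent of the data and of $q$. Up to null sets, the cells of level $j+1$ divide $P$ into at most $n_{j+1}(y)$ parts $S$. If $q\in S$ and $F_{j+1}$ occurs, then $\#S<m$. Put $\pi_S=\mathbb P(\operatorname{Bin}(N-1,\mu(S))<m)$. Leaving out one data point at a time gives

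$$\mathbb P(\#S<m)\le\pi_S,\qquad \mathbb E[\mathbf 1_{\#S<m}\,\#\Lambda]\le N\mu(\Lambda)\pi_S.$$

In addition,

$$\mu(S)\pi_S=\sum_{i=1}^m\frac iN\,\mathbb P\big(\operatorname{Bin}(N,\mu(S))=i\big)\le\frac mN.$$

Sum over the parts and average over the shifts. The queries in $P$ contribute at most

$$\frac mN\,\mathbb E\Big[n_{j+1}(y)\big(M_j(\Lambda)+N\mu(\Lambda)\big)\Big]\lesssim\rho_j^U,$$

by the Cauchy–Schwarz inequality, Lemma 7 and (12). Summing over the pieces gives $\mathbb E[\mathbf 1_{F_{j+1}}D_j]\lesssim\rho_j^{U-W}$.

The sum over $j<I$ is $O(\log N)$ if $U=W$, and $O(N^{1-U/W})$ if $U<W$. ∎

Lemma 1 and Theorems 3 and 4 together give the following.

**Corollary 1.** *Under the assumptions of Sections 2 and 3:*

1. *If $U=W$, and in particular in step two, the optimal expected complexity of hyperplane trees is $\Theta(\log N)$. If $U<W$, it is at least a positive power of $N$. Both statements hold for either pruning rule.*
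2. *If $s\le3$, the optimal expected complexity with hyperplane pruning is $\Theta(\log N+N^{1-U/W})$.*
3. *In any step, the optimal expected complexity with hyperplane pruning, among trees of polylogarithmic height, is $N^{1-U/W}$ up to polylogarithmic factors.*

## 6 Examples

*Example (Reeds–Shepp vehicle).* In coordinates $(x,y,\theta)$, let $X_1=(\cos\theta,\sin\theta,0)$ and $X_2=\partial_\theta$. The maximum norm on controls gives the Reeds–Shepp distance [17]. The weights are $(1,1,2)$, so $U=W=4$.

*Example (unicycle with one trailer).* In coordinates $(x,y,\theta,\varphi)$, let

$$X_1=(\cos\theta,\sin\theta,0,\sin(\theta-\varphi)),\qquad X_2=\partial_\theta.$$

Then $[X_2,X_1]=(-\sin\theta,\cos\theta,0,\cos(\theta-\varphi))$ and $[X_1,[X_2,X_1]]=\partial_\varphi$. The weights are $(1,1,2,3)$, so $W=7$. However,

$$\nabla_{X_1}X_1=-\sin(\theta-\varphi)\cos(\theta-\varphi)\,\partial_\varphi.$$

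Thus $\mathcal G^2=\mathbb R^4$ at generic points, and $U=V=6$.

*Example (Engel system).* Let $X_1=\partial_1$ and $X_2=\partial_2+x_1\partial_3+\frac12x_1^2\partial_4$. The weights are again $(1,1,2,3)$. The only nonzero elementary differential of order two is $[X_1,X_2]$, so $U=W=7$.

The table gives the exact orders of $\mathbb ET$ on a coordinate cube.

| System | Stated in [1] | Classic tree, hyperplane pruning | Classic tree, cell pruning | Optimal tree, hyperplane pruning |
|---|---|---|---|---|
| Reeds–Shepp | $N^{1/6}\log N$ | $N^{1/4}$ | $N^{1/6}$ | $\log N$ |
| One trailer | $N^{3/14}\log N$ | $N^{3/7}$ | $N^{3/14}$ | $N^{1/7}$ |
| Engel | $N^{3/14}\log N$ | $N^{3/7}$ | $N^{3/14}$ | $\log N$ |

The last two rows show that the weights alone do not determine the optimal complexity.

## 7 Conclusion

For equiregular nonholonomic systems and random data with a density bounded above and below on a cube, the classic k-d tree has complexity $\Theta(N^{1-k/W})$ or $\Theta(N^p)$, according to the pruning rule. Hyperplane trees can reach logarithmic complexity precisely when $U=W$, and the shifted-frame tree does so.

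Three questions remain open. When $U<W$, we have not determined the optimal exponent for cell pruning. When $U<V$, which requires step at least four, our bounds for hyperplane pruning do not match for trees of unrestricted height. Finally, our lower bounds apply to the incremental Lie splitting rule of [1], but we prove no upper bound for that particular rule.
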